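# Convex Inversion in Bounded Degree

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper asks which convex functions can be obtained by solving $n$ polynomial equations $f_i(x,y)=0$, $x\in R^n$, $y\in R^m$, for $x=h(y)$, when the degree of the equations is limited but their number is not.

Warburton and Ziemba [10], using a univalence theorem of Gale and Nikaidô [2], showed that $h$ is convex if $f$ is quasiconcave and $J_xf$ is a Leontief $P$ matrix for $x$ in a rectangle. Other conditions for the convexity of implicit and inverse functions were given by Würker [11] and Planqué [6]. A long chain of quadratic equations can have a solution of arbitrarily high degree, so one might expect large systems to approximate every convex function.

We show that concave systems of this kind do not. If the $f_i$ are concave polynomials of degree at most $d$ and satisfy the Jacobian condition of [10] on a rectangle, then

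$$\left|\frac{d^k}{ds^k}h_i(y+sv)\Big|_{s=0}\right|\le k!\,c^{-k}\,\big[h_i(y+v)-2h_i(y)+h_i(y-v)\big],\qquad k\ge2, \tag{1}$$

where $c>0$ **depends only on $d$** (Theorem 1). It does not depend on $n$, $m$, the coefficients, or the size of $(J_xf)^{-1}$. The theorem of [10] says that the bracket is nonnegative, and (1) says that it dominates every higher derivative. Consequently, limits of such solutions with $d$ fixed are real analytic (Theorem 2). Conversely, a strongly convex function analytic near a compact rectangle is such a limit there, for some $d$ (Theorem 3).

The closest results known to us concern backward stochastic differential equations. Tevzadze [9] solved quadratic equations of that type by a contraction in a space of bounded mean oscillation, and Kramkov and Pulido [3] obtained power series for the solutions. The last step in the proof of Theorem 1 adapts their method. They assume a quadratic bound on the nonlinearity in terms of the martingale part of the solution, and the radius of convergence depends on that bound and on the data. Here a corresponding bound, with a universal constant, is deduced from the sign conditions (Lemmas 1 and 2). Automatic analyticity of a different origin is known for matrix convex functions; see [5].

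Section 3 applies (1) to a nonlinear production system. It also shows that (1) fails if the rectangle is replaced by a convex set, if the Leontief signs are dropped, or if concavity is weakened to quasiconcavity.

Inequalities, products and absolute values of vectors are taken componentwise, and $\mathbf 1=(1,\dots,1)$. A rectangle is a product of intervals. A matrix $I-A$ is *Leontief* if $A\ge0$ and the row sums of $A$ are at most one. A *$P$ matrix* is one with positive principal minors. A Leontief $P$ matrix has a nonnegative inverse [1].

Let $D\subset R^n$ be an open rectangle, let $B\subset R^m$ be open and convex, and put $S=\{y\in B: f(x,y)=0\text{ for some }x\in D\}$. We call $f$ an *admissible system of degree $d$* if

(a) each $f_i$ is a polynomial of degree at most $d$ that is concave on $D\times B$;

(b) $J_xf$ is a Leontief $P$ matrix on $D\times S$.

A map whose Jacobian is a $P$ matrix on a rectangle is univalent [2], so the solution $h:S\to D$ is unique. By the implicit function theorem, $S$ is open and $h$ is analytic. When $S=B$, each $h_i$ is called an *output of degree $d$ on $B$*.

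We write $U\lesssim V$ if $U\le CV$ with $C$ depending only on $d$. The equivalence of norms on a finite-dimensional space will be used in the following form.

**(P)** *If a polynomial of degree at most $d$ in at most five variables is bounded in modulus by $M$ on a fixed set with nonempty interior, then the moduli of its coefficients are $\lesssim M$.*

The set may depend on $d$. For a polynomial in one variable, $\|p\|$ denotes the maximum of $|p|$ on $[-1,1]$. If $p$ has degree at most $d$ and $p\ge0$ on $[-1,1]$, then

$$\|p\|\lesssim\int_{-1}^1p,\qquad p'(0)^2\lesssim p(0)\,\|p\|. \tag{2}$$

The first inequality is again an equivalence of norms. The second is clear if $p(0)=0$. Otherwise put $s=\pm(p(0)/\|p\|)^{1/2}$ in $0\le p(0)+sp'(0)+Cs^2\|p\|$.

## 2. Analytic Inversion

We begin with an inequality for a single polynomial. Its point is that the constant does not depend on $n$.

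**LEMMA 1.** *Let $F$ be a polynomial of degree at most $d$ that is convex and nondecreasing on $[-1,1]^n$, and let $a=\nabla F(0)$. Then*

$$\eta'\,\nabla^2F(0)\,\eta\lesssim\sum_ja_j\eta_j^2\qquad\text{for all }\eta\in R^n.$$

*Proof.* Call the left side $H$ and the sum $E$. We may assume $F(0)=0$. Since the Hessian is positive semidefinite, we may treat the positive and negative parts of $\eta$ separately and assume $0\le\eta\le\mathbf 1$.

For each integer $k$, let $e_k$ be the indicator vector of $\{j:\eta_j>2^{-k}\}$, and put

$$z_k=\eta\,(\mathbf 1-e_k),\qquad b_k=4^{-k}a'e_k.$$

Then $0\le2^kz_k\le\mathbf 1-e_k$ and $\sum_kb_k\le\frac43E$. For $k\le0$ we have $e_k=0$ and $z_k=\eta$. For large $k$, $e_k$ is constant and $z_k=0$.

Convexity and monotonicity give $-a'e_i\le F(-te_i)\le0$ for $0\le t\le1$. By (P), $|F(\pm e_i)|\lesssim4^ib_i$. By monotonicity, the same bound holds for $F(x)$ whenever $|x|\le e_i$. Applying (P) to $F(\tau x+\sigma u)$ on $|\tau|+|\sigma|\le1$, we obtain

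$$|F(x)|+|\nabla F(x)'u|+u'\nabla^2F(x)u\lesssim4^ib_i\qquad\text{if }|x|,|u|\le e_i. \tag{3}$$

For $l\le k$ and $q\ge1$ define

$$P_{l,k}(s)=4^{-k}\big[F(e_k+s2^kz_k)-F(e_l+s2^kz_k)\big],\qquad \Pi_q=\sum_kP_{k-q,k}.$$

These polynomials are nonnegative on $[-1,1]$. The sum has finitely many nonzero terms, all with $k\ge1$. Hence, for the given $F$, the numbers $\|\Pi_q\|$ are bounded in $q$. By (3) and (2),

$$\Pi_q(0)\lesssim E,\qquad\sum_k\|P_{k-q,k}\|\lesssim\|\Pi_q\|. \tag{4}$$

*Step 1.* We show that

$$|\Pi_q''(0)+qH|\lesssim q^2E+q\,(E\,\|\Pi_q\|)^{1/2}. \tag{5}$$

Let $H_k$ be the bilinear form $\nabla^2F(e_k)$, and put $K_k=H_k(z_k,z_k)$. With $l=k-q$, write

$$w=z_l-z_k=\sum_{i=l+1}^kw_i,\qquad w_i=z_{i-1}-z_i.$$

Then

$$P_{l,k}''(0)=H_k(z_k,z_k)-H_l(z_k,z_k)=(K_k-K_l)+H_l(w,w)+2H_l(w,z_k).$$

We sum the three terms over $k$. Since $K_k=H$ for $k\le0$ and $K_k=0$ for large $k$, the first has sum $-qH$.

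The vector $u_i=2^{i-1}w_i$ satisfies $0\le u_i\le e_i-e_{i-1}$. Hence, by (3),

$$0\le H_l(w,w)\le q\sum_{i=l+1}^kH_l(w_i,w_i)\lesssim q\sum_{i=l+1}^kb_i,$$

and the second term has sum $\lesssim q^2E$.

For the third term, fix $l<i\le k$ and let $p(s)=\nabla F(e_l+s2^kz_k)'u_i$. Since $e_l+u_i\le e_k$, convexity and monotonicity give, for $|s|\le1$,

$$0\le p(s)\le F(e_l+u_i+s2^kz_k)-F(e_l+s2^kz_k)\le4^kP_{l,k}(s).$$

Also $p(0)\lesssim4^ib_i$ by (3), and $p'(0)=2^{i+k-1}H_l(w_i,z_k)$. Thus (2) yields

$$|H_l(w_i,z_k)|\lesssim(b_i\,\|P_{l,k}\|)^{1/2}.$$

For each of the $q$ possible values of $k-i$, sum over $k$ using the Cauchy–Schwarz inequality and (4). This proves (5).

*Step 2.* We show that $\|\Pi_1\|\lesssim E$. Let $\nu\ge1$ be an integer and put $\rho=2^{-\nu}$. For $0\le s\le1$,

$$e_k+s2^kz_k\le e_{k+\nu}+s2^kz_{k+\nu},\qquad e_l+s2^kz_k\ge e_l+s2^kz_{k+\nu}.$$

Therefore $P_{l,k}(s)\le\rho^{-2}P_{l,k+\nu}(\rho s)$. Writing $\Pi=\Pi_{q+\nu}$, we obtain

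$$\Pi_q(s)\le\rho^{-2}\big[\Pi(\rho s)+\Pi(-\rho s)\big]\le2\rho^{-2}\Pi(0)+s^2\Pi''(0)+C\rho^2\|\Pi\|.$$

Since $H\ge0$, (5) bounds $\Pi''(0)$ from above. With (4) and (P), this gives

$$\|\Pi_q\|\lesssim\rho^{-2}E+(q+\nu)^2E+(q+\nu)(E\,\|\Pi\|)^{1/2}+\rho^2\|\Pi\|,$$

with a constant independent of $q$ and $\nu$. Fix $\nu=\nu(d)$ so that the last term contributes at most $\frac14\|\Pi\|$. Applying the arithmetic–geometric mean inequality to the square root, we find

$$\|\Pi_q\|\le Cq^2E+\tfrac12\|\Pi_{q+\nu}\|\qquad(q\ge1).$$

As $\|\Pi_q\|$ is bounded in $q$, iteration gives $\|\Pi_1\|\le CE\sum_{j\ge0}2^{-j}(1+j\nu)^2\lesssim E$.

It follows that $|\Pi_1''(0)|\lesssim E$, and (5) with $q=1$ gives $H\lesssim E$. ∎

A solution may lie arbitrarily near the boundary of $D$, so we need a version of Lemma 1 at a corner of the cube.

**LEMMA 2.** *Let $F$ be a polynomial of degree at most $d$ that is convex and nondecreasing on $[0,1]^n$. Put $a=\nabla F(0)$ and $R(x)=F(x)-F(0)-a'x$. Then, for $\xi\in[0,1]^n$ and $\theta\in[0,1]$,*

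$$R(\xi)\lesssim R(\mathbf 1)+\sum_ja_j(\xi_j-\theta)^2.$$

*Proof.* Put $\eta=\xi-\theta\mathbf 1$ and $E=a'\eta^2$, and let $x\in[\frac14,\frac34]^n$. For $0\le\sigma\le\frac14$, convexity and monotonicity give

$$0\le R(x-\sigma\eta^2)\le R(x)+E.$$

By (P), $\nabla F(x)'\eta^2=\nabla R(x)'\eta^2+E\lesssim R(x)+E$. Lemma 1, applied on the cube $x+[-\frac14,\frac14]^n$, now gives

$$\eta'\,\nabla^2R(x)\,\eta\le C\,(R(x)+E).$$

Let $\frac13\le t\le\frac23$ and $0<\epsilon\le\frac1{12}$. Put $\phi(s)=R(t\mathbf 1+s\eta)$, and let $M$ be the maximum of $\phi$ on $|s|\le\epsilon$. On that interval $\phi\ge0$ and $\phi''\le C(M+E)$. Also $\phi(0)\le R(\mathbf 1)$ by convexity. Hence

$$\phi(s)\le\phi(s)+\phi(-s)\le2R(\mathbf 1)+C\epsilon^2(M+E).$$

For a small $\epsilon=\epsilon(d)$ this gives $M\lesssim R(\mathbf 1)+E$. Now apply (P) to $R(t\mathbf 1+s\eta)$ on $[\frac13,\frac23]\times[-\epsilon,\epsilon]$, and evaluate at $(t,s)=(\theta,1)$. ∎

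The next lemma is a matrix form of the classical energy inequality for bounded supermartingales [4].

**LEMMA 3.** *Let $A\ge0$ and $G=(I-A)^{-1}\ge0$. Let $\beta,b\ge0$ and $r=G\beta$, and suppose that $Gb=r\xi$ with $\xi\in[0,1]^n$. Put*

$$\mathcal E_i=\sum_jA_{ij}r_j(\xi_j-\xi_i)^2.$$

*Then $G\mathcal E\le r$.*

*Proof.* Expand the square and use $Ar=r-\beta$ and $A(r\xi)=r\xi-b$. This gives

$$\mathcal E=A(r\xi^2)-r\xi^2+2\xi b-\xi^2\beta\le2b-(I-A)(r\xi^2).$$

Hence $G\mathcal E\le r(2\xi-\xi^2)\le r$. ∎

We can now prove the main estimate.

**THEOREM 1.** *For every $d$ there is a number $c=c(d)\in(0,1)$ with the following property. If $h$ is the solution of an admissible system of degree $d$ and $y,y+v,y-v\in S$, then (1) holds for every $i$ and every $k\ge2$. In particular, the Taylor series of $h(y+sv)$ at $s=0$ converges for all complex $s$ with $|s|<c$.*

*Proof.* Restrict $f$ to the line $y+sv$, write $h(s)$ for $h(y+sv)$, and translate $x$ so that $h(0)=0$. Then

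$$f(x,s)=(I-A)x-s\gamma-R(x,s),$$

where $\gamma\in R^n$, $A\ge0$, $G=(I-A)^{-1}\ge0$, and $R$ has no terms of degree less than two. By (a), each $R_i$ is convex and nonnegative on $D\times[-1,1]$. By (b), the map $x-f(x,0)=Ax+R(x,0)$ is nondecreasing on $D$.

Put $w_\pm=(h(\pm1),\pm1)$, $\beta_\pm=R(w_\pm)$, $\beta=\beta_++\beta_-$, and $r=h(1)+h(-1)$. Thus $r$ is the vector of brackets in (1). Adding the equations $f(w_\pm)=0$, and using convexity at the midpoint of $w_+$ and $w_-$, we get

$$r=G\beta\ge0,\qquad R(r/2,0)\le\beta/2.$$

The rectangle $D$ contains $0$ and $r/2$. Hence it contains $r\xi/2$ for every $\xi\in[0,1]^n$.

Suppose that $u=Gb\le r$ with $b\ge0$, and write $u=r\xi$ with $\xi\in[0,1]^n$. Apply Lemma 2, with $\theta=\xi_i$, to the function

$$\zeta\mapsto\big(A(r\zeta/2)\big)_i+R_i(r\zeta/2,0).$$

It gives $R_i(u/2,0)\lesssim\beta_i+\mathcal E_i$. By Lemma 3,

$$G\,R(u/2,0)\lesssim r. \tag{6}$$

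Let $X$ be the space of complex vectors $u$ such that $G\,|(I-A)u|\le tr$ for some $t\ge0$, and let $\|u\|_X$ be the least such $t$. Since $|u|\le\|u\|_X\,r$, this is a norm. Define

$$\Gamma(s,u)=G\,R\big(sw_++(u,0)\big).$$

We claim that, for some $C_0=C_0(d)\ge1$,

$$\|\Gamma(s,u)\|_X\le C_0t^2\qquad\text{if }|s|\le t,\ \|u\|_X\le t,\ 0<t\le1. \tag{7}$$

To see this, split the real and imaginary parts of $(I-A)u/t$ into positive and negative parts. Then

$$u/t=u^1-u^2+\sqrt{-1}\,(u^3-u^4),$$

where (6) applies to each $u^j$. The vector $\mu=\beta+\sum_jR(u^j/2,0)$ therefore satisfies $G\mu\lesssim r$. By convexity, the polynomial

$$(\lambda_0,\dots,\lambda_4)\mapsto R_i\Big(\lambda_0w_++\sum_{j=1}^4\lambda_j(u^j/2,0)\Big)$$

lies between $0$ and $\mu_i$ on the simplex $\lambda\ge0$, $\sum\lambda_j\le1$. By (P) its coefficients are $\lesssim\mu_i$ in modulus, and it has no terms of degree less than two. Evaluating at complex $\lambda_j$ of modulus at most $2t$, we get $|R(sw_++(u,0))|\lesssim t^2\mu$. This proves (7).

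Put $c=1/(16C_0)$ and $\Psi_s(u)=\Gamma(s,u)-sG\beta_+$. Since $(I-A)h(1)-\gamma=\beta_+$, we have

$$G\,f(sh(1)+u,s)=u-\Psi_s(u). \tag{8}$$

Let $|s|\le c$ and $\|u\|_X\le2c$. Since $\|G\beta_+\|_X\le1$, (7) gives $\|\Psi_s(u)\|_X\le4C_0c^2+c\le2c$. On the larger ball $\|u\|_X\le4c$, (7) gives $\|\Gamma(s,u)\|_X\le c$. By Cauchy's estimate, the derivative of $\Psi_s$ has norm at most $\frac12$ on the smaller ball. Thus $\Psi_s$ is a contraction of that ball.

The iterates of $\Psi_s$ starting at $0$ are polynomials in $s$ with real coefficients. They converge uniformly on $|s|\le c$ to a fixed point $u(s)$, which is holomorphic for $|s|<c$ and satisfies $u(0)=0$ and $|u(s)|\le2cr\le r$. For small real $s$, the point $sh(1)+u(s)$ lies in $D$, so by (8) it equals $h(s)$. Cauchy's estimate for $u$ now gives (1). ∎

Because $c$ does not depend on the number of equations, analyticity survives passage to the limit.

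**THEOREM 2.** *Fix $d$. If a sequence of outputs of degree $d$ on $B$ converges pointwise to a finite function $g$, then $g$ is convex and real analytic on $B$.*

*Proof.* The outputs $g_\nu$ are convex, so they converge uniformly on compact subsets of $B$ [8, Theorem 10.8]. Given a closed ball $K\subset B$, there are therefore $\rho,M>0$ such that the bracket in (1) is at most $M$ for all $\nu$, all $y\in K$, and all $v$ of length at most $\rho$.

By polarization, the norm of a symmetric $k$-linear form is at most $e^k$ times its norm on the diagonal. Hence every partial derivative of $g_\nu$ of order $k\ge2$ is bounded on $K$ by $Mk!\,(e/(c\rho))^k$. The first derivatives are bounded by convexity. By the Arzelà–Ascoli theorem, $g$ is smooth and obeys the same bounds. Hence it is analytic. ∎

For instance, on $(-1,1)$ the function $|y|$ lies at a positive uniform distance from the set of all outputs of degree $d$.

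The converse uses the Chebyshev polynomials $T_j(\cos t)=\cos jt$. On $[-1,1]$ they satisfy $|T_j|\le1$, $|T_j'|\le j^2$ and $|T_j''|\le j^4$ [7].

**THEOREM 3.** *Let $B$ be a bounded open rectangle. Suppose that $g$ is real analytic near $\bar B$ and has a positive definite Hessian on $\bar B$. Then, for some $d$ depending on $g$, the function $g$ is a uniform limit on $B$ of outputs of degree $d$.*

*Proof.* We may take $B=(-1,1)^m$. Put $Q(y)=\frac1m\sum y_i^2$. The Fourier coefficients of the analytic function $g(\cos t_1,\dots,\cos t_m)$ decay geometrically. Hence

$$g=\sum_\alpha g_\alpha T_\alpha,\qquad T_\alpha=\prod_iT_{\alpha_i}(y_i),\qquad|g_\alpha|\le M\theta^{|\alpha|},$$

for some $M$ and some $\theta<1$. The series converges in $C^2(\bar B)$.

Let $W$ be the set of polynomials $N^{-5}T_j(y_i)$ with $1\le j\le N$ and $1\le i\le m$, and put $\Lambda=3N^5$. The members of $W$ tend to zero in $C^2(\bar B)$ as $N\to\infty$. Fix $N$ so large that $\theta\Lambda^{1/N}<1$ and that, for every $w\in W$,

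$$|w|\le\tfrac14\text{ on }\bar B,\qquad\tfrac12Q(y)+\tfrac1{24}t^2\pm t\,w(y)\text{ is convex on }[-3,3]\times\bar B. \tag{9}$$

Let $\mathcal A$ be the Banach algebra of formal power series in the members of $W$ whose coefficients are absolutely summable, with the $\ell^1$ norm $\|\cdot\|_1$. Each element of $\mathcal A$ represents a continuous function on $\bar B$. The identity

$$T_j=2T_NT_{j-N}-T_{|j-2N|}\qquad(j>N)$$

shows by induction that $T_j(y_i)$ has a representative of norm at most $\Lambda^{\lceil j/N\rceil}$. Thus $T_\alpha$ has one of norm at most $\Lambda^{m+|\alpha|/N}$, and the series for $g$ converges absolutely in $\mathcal A$. Taking a long partial sum $p$, we can write $g=p+u$ with $u\in\mathcal A$ and $\|u\|_1\le\frac12$, where $p-\lambda Q$ is convex on $B$ for $0\le\lambda\le2\|u\|_1$.

To each monomial $\mu=w_1\cdots w_k$, $k\ge0$, associate the system

$$x_0^\pm=Q(y)\pm1,\qquad x_j^\pm=\tfrac12\sigma_{j-1}+\tfrac12Q(y)+\tfrac1{24}t_{j-1}^2\pm t_{j-1}w_j(y)\quad(1\le j\le k), \tag{10}$$

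where $\sigma_j$ and $t_j$ stand for $\frac12(x_j^++x_j^-)$ and $\frac12(x_j^+-x_j^-)$. Let every unknown range over $(-3,3)$. By (9) the right sides are convex. For $j\ge1$, their derivatives with respect to $x_{j-1}^+$ and $x_{j-1}^-$ are at least $\frac14-\frac18-\frac18=0$ and have sum $\frac12$. The Jacobian of the system is therefore Leontief. It is unit triangular, hence a $P$ matrix.

The solution of (10) satisfies

$$t_j=w_1\cdots w_j,\qquad\sigma_0=Q,\qquad\sigma_j-Q=\tfrac12(\sigma_{j-1}-Q)+\tfrac1{24}t_{j-1}^2.$$

Thus $|x_j^\pm|\le2+\frac1{12}<3$ for all $y\in B$, and

$$x_k^\pm=Q\pm\mu+\varepsilon_\mu,\qquad\varepsilon_\mu\in\mathcal A,\quad\|\varepsilon_\mu\|_1\le\tfrac1{12}.$$

The map $z=\sum z_\mu\mu\mapsto u-\sum|z_\mu|\varepsilon_\mu$ is a contraction of $\mathcal A$. Its fixed point $z$ has norm $\lambda\le\frac{12}{11}\|u\|_1<1$, and

$$g=(p-\lambda Q)+\sum_\mu|z_\mu|\,\big(Q+(\operatorname{sgn}z_\mu)\,\mu+\varepsilon_\mu\big),$$

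with uniform convergence on $B$.

Each partial sum of this expression is an output of degree $d=\max(N+1,\deg p)$. Indeed, take the finitely many systems (10) involved. Append one equation that sets a new unknown, ranging over $R$, equal to $p-\lambda Q$ plus the corresponding combination of their last unknowns. The weights $|z_\mu|$ have sum at most one, so the enlarged system is admissible. ∎

Theorems 2 and 3 together answer the opening question for strongly convex functions: *such a function is locally a limit of outputs of bounded degree if and only if it is real analytic.*

## 3. Examples

Consider an economy of $n$ industries whose gross outputs $x$ lie in an open rectangle $D$. Let $\Phi_i(x)$ be the amount of good $i$ used up in production, so that a final demand $y$ is met when

$$x=\Phi(x)+y.$$

Suppose that the $\Phi_i$ are polynomials of degree at most $d$, convex and nondecreasing on $D$, and that the row sums of $J\Phi$ are less than one there. The system is then admissible. Assume that every demand on the segment from $y-v$ to $y+v$ can be met in $D$.

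By Theorem 1, for $|s|\le c/2$ the Taylor polynomial of order $k\ge1$ predicts $h_i(y+sv)$ with error at most

$$2^{-k}\,[h_i(y+v)-2h_i(y)+h_i(y-v)].$$

Its coefficients are found from $k$ linear systems, all with the matrix $I-J\Phi(h(y))$. The order needed to reduce the error to a given fraction of the second difference is thus independent of the number of industries, and of how nearly singular that matrix is.

The remaining examples show that three hypotheses of Theorem 1 are needed. In each, (1) is tested at $y=0$, $v=1$.

*The Leontief signs.* The equations $x_0=y$ and $x_{j+1}=2x_j^2-1$, $0\le j<k$, form a concave quadratic system. Its Jacobian is unit triangular, hence everywhere a $P$ matrix. The solution has $x_k=T_{2^k}(y)$. For $k\ge1$ its second derivative at $0$ has modulus $4^k$, while its second difference is at most $4$.

*The rectangle.* Write $t_j=16^j(x_j^+-x_j^-)/2$, and consider $x_0^\pm=\pm y$ together with

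$$x_{j+1}^-=\tfrac12(x_j^++x_j^-),\qquad x_{j+1}^+=\tfrac12(x_j^++x_j^-)+16^{-j-1}(4t_j^2-2),\qquad0\le j<k.$$

This system is concave and quadratic. The derivatives of the last right side with respect to $x_j^\pm$ are $\frac12\pm t_j/4$. The Jacobian is therefore a Leontief $P$ matrix on the open convex set where all $|t_j|<2$.

For $|y|\le1$, the solution has $t_j=T_{2^j}(y)$ and $|x_j^\pm|<2$. So it lies in that set, and its second differences are bounded independently of $k$. For even $N$,

$$|T_N^{(6)}(0)|=N^2(N^2-4)(N^2-16).$$

The sixth derivative at $0$ of $x_k^+-x_k^-=2\cdot16^{-k}T_{2^k}(y)$ is therefore of order $4^k$, and (1) cannot hold with a fixed $c$.

*Concavity.* Let $\psi(\tau)$ be the real root of $\psi^3+\tau^4\psi=1$. It is analytic, $0<\psi\le1$, and $\psi(\tau)=1-\tau^4/3+\cdots$ near $0$. For large $|\tau|$ it is $\tau^{-4}$ times a convergent power series in $\tau^{-12}$, so $\psi''$ is bounded. Fix $\kappa>0$ with $\kappa^2\sup|\psi''|\le2$, and for $0<a\le1$ put

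$$f(x,y)=(x-y^2)^3+\kappa^4y^4(x-y^2)-a^6.$$

The level curves of $f$ are $x=y^2$ and $x=y^2\pm b^2\psi(\kappa y/b)$, $b>0$. All are graphs of convex functions. Since $f$ is strictly increasing in $x$, it is quasiconcave on the plane.

On $(0,6)\times(-2,2)$, the derivative $\partial f/\partial x$ is positive and bounded. A small positive multiple of $f$ therefore satisfies (b), and with it all the hypotheses of [10, Theorem 3]. The solution is

$$h(y)=y^2+a^2\psi(\kappa y/a).$$

Its second difference is at most $2$, while $h^{(4)}(0)=-8\kappa^4/a^2$ is unbounded as $a\to0$. Thus (1) fails already for one quasiconcave equation of degree six.

## 4. Remarks

The proof of the estimate in Theorem 1 uses less than (b). The row sums and principal minors enter only through the nonnegativity of $(J_xf)^{-1}$ at the single point $(h(y),y)$. The signs of $I-J_xf$ are needed only at the parameter value $y$, on the box between $h(y)$ and $\frac12[h(y+v)+h(y-v)]$.

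The constant $c(d)$ must tend to zero as $d\to\infty$. For even $d$, the single equation $x=y^2+d^{-4}T_d(y)$ is admissible on $B=(-1,1)$, and the sixth derivative of its solution at $0$ has order $d^2$. Our proof does not determine the best order of $c(d)$.

Theorem 3 requires a positive definite Hessian, and its degree depends on $g$. We do not describe the limits for a prescribed $d$, and we do not decide whether every analytic convex function with a singular Hessian is locally a limit of outputs of bounded degree.
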